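\documentclass[12pt]{article}
\usepackage[a4paper,margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ind}[1]{\mathbf{1}_{#1}}
\newcommand{\vd}{\,\mathrm{d}}
\newcommand{\convl}{\xrightarrow{\mathrm{law}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{The critical observation lag for the local time\\ of a threshold diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
A mean reverting diffusion with two-valued drift and volatility is observed $N$ times with lag $h$. We ask how large $h$ can be if the local time at the threshold is still to be recovered. The answer is that $N\sqrt h\,e^{-2\gamma h}$ must diverge, where $\gamma$ is the spectral gap. The transition therefore occurs at $2\gamma h=\log N+\frac12\log\log N$, and we compute its profile in total variation. For diverging lags below the transition we prove local asymptotic normality and construct an efficient estimator, with all parameters unknown. The information comes from observations at distance of order $h$ from the threshold, and the signs of the observations become useless strictly earlier. We also show that the leading term $\log N/(2\gamma)$ is common to all scalar diffusions with a spectral gap.
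\end{abstract}

\noindent\textbf{AMS 2020:} primary: 62M05; secondary: 62F12; 60J55; 60J60.

\section{Introduction}

Let $X$ solve the stochastic differential equation
\begin{equation}\label{eq:sde}
X_t=X_0+\int_0^t\sigma(X_s)\vd W_s+\int_0^t b(X_s)\vd s,\qquad
(b(x),\sigma(x))=\begin{cases}(b_+,\sigma_+)&\text{if }x\ge0,\\(b_-,\sigma_-)&\text{if }x<0,\end{cases}
\end{equation}
with $\sigma_\pm>0$ and $b_+<0<b_-$. The process is ergodic, and its semimartingale local time $L_T$ at the threshold $0$ grows linearly:
\[
\frac{L_T}{T}\xrightarrow[T\to\infty]{\mathrm{a.s.}}\ell:=\frac{2|b_+|b_-}{|b_+|+b_-}.
\]
Mazzonetto and Pigato \cite{MP} base their inference for this model on approximations of the local time computed from $X_0,X_h,\dots,X_{Nh}$, with a fixed or vanishing lag $h$. They compare how three such approximations depend on $h$. This suggests a question: \emph{how far apart can the observations be before no estimator recovers the local time?}

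The stationary law determines three of the four parameters. The fourth is $\ell$, which is visible only through the dependence between observations. Let $\gamma=\min_\pm b_\pm^2/(2\sigma_\pm^2)$. We prove that, as $h\to\infty$, the value $\ell$ can be distinguished from a larger one if and only if $N\sqrt h\,e^{-2\gamma h}\to\infty$, and we find the exact limit of the testing error in the critical window. When the condition holds, the optimal relative error is an explicit multiple of $N^{-1/2}(\gamma h)^{-5/4}e^{\gamma h}$. We construct a generalized moment estimator that attains it.

The efficient estimator does not resemble the usual local time estimators, which are sums over pairs of observations on opposite sides of the threshold. It uses pairs on the same side, at distance of order $h$ from the threshold. There is a range of lags in which it is consistent although the signs of the observations cannot be told from independent coin tosses.

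\paragraph{Related work.}
Inference for threshold diffusions from continuous or high frequency data is developed in \cite{LP18,LP20,MP24,MP}. A fixed lag is considered in \cite{HuXi,MP} and, for an unknown threshold in the null recurrent case, in \cite{BHR}. For high frequency approximations of local times see \cite{Jacod,Maz}. For general scalar diffusions, inference at a fixed lag often relies on eigenfunctions of the transition operator \cite{HST,KS,GHR}. Chorowski \cite{Cho} obtains volatility estimators that are optimal at both high and low frequency. In all these works the lag is bounded.

Diverging lags were studied for compound Poisson processes by Duval and Hoffmann \cite{DH}, and Duval \cite{Duval} asked when estimation of such a process becomes impossible. These papers are the closest to ours in spirit. There the increments are independent, and information is lost through the central limit theorem. Here it is lost through mixing. We do not know of an earlier result of this kind for threshold diffusions, or for other ergodic diffusions with continuous spectrum.

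Exponential decay of the mutual information between $X_0$ and $X_h$ is proved in \cite{LMW} for Langevin dynamics, under convexity or Sobolev type assumptions. The process \eqref{eq:sde} satisfies no logarithmic Sobolev inequality, and its $\chi^2$ mutual information is infinite at every lag. Our bound for general scalar diffusions requires only a spectral gap.

\paragraph{Outline.}
Section~\ref{sec:results} contains the results, followed by comments in Section~\ref{sec:comments}. One comment corrects a fixed-lag limit stated in \cite{MP}. All proofs are in Section~\ref{sec:proofs}.

\section{Estimators and convergence results}\label{sec:results}

The stationary law $\mu=\mu_\eta$ of \eqref{eq:sde} has density
\[
\mu(x)=q_\pm\alpha_\pm e^{-\alpha_\pm|x|}\quad(\pm x>0),\qquad
q_\pm=\frac{|b_\mp|}{|b_+|+b_-},\quad \alpha_\pm=\frac{2|b_\pm|}{\sigma_\pm^2},
\]
where $\eta=(q_+,\alpha_+,\alpha_-)$ and $q_-=1-q_+$. We parametrize the model by $\theta=(\eta,\ell)\in(0,1)\times(0,\infty)^3$, so that
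\begin{equation}\label{eq:param}
b_\pm=\mp\frac{\ell}{2q_\pm},\qquad \sigma_\pm^2=\frac{\ell}{q_\pm\alpha_\pm},\qquad
\gamma_\pm:=\frac{b_\pm^2}{2\sigma_\pm^2}=\frac{\ell\alpha_\pm}{8q_\pm}.
\end{equation}
Replacing $\ell$ by $c\ell$ with $\eta$ fixed amounts to replacing $X_t$ by $X_{ct}$. Let $\gamma=\gamma_+\wedge\gamma_-$. We call a side $\pm$ \emph{slow} if $\gamma_\pm=\gamma$. The set of slow sides is $\cS$, and their number is $\kappa\in\{1,2\}$.

We assume that $X$ is stationary; see Section~\ref{sec:comments} for a deterministic $X_0$. Let $\PP^N_{\eta,\ell}$ be the law of $(X_0,X_h,\dots,X_{Nh})$, and let $\PP^N_{\eta,\infty}=\mu^{\otimes(N+1)}$. Put $T=Nh$, $\X_j=(X_{jh},X_{(j+1)h})$, and
\begin{equation}\label{eq:V}
\tau=\gamma h,\qquad \omega^2=\kappa\sqrt{\frac{\tau}{32\pi}},\qquad V_N=N\omega^2e^{-2\tau}.
\end{equation}
Unless stated otherwise, limits are taken along an arbitrary sequence of pairs $(h,N)$ with $h\to\infty$ and $N\to\infty$. We write $\cN$ for a standard Gaussian variable, $\Phi$ for its distribution function, $\varphi_s$ for the centered Gaussian density of variance $s$, and $\TV\in[0,1]$ for the total variation distance.

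\subsection{The critical lag}

\begin{theorem}\label{th:tv}
For every fixed $\ell'\in(\ell,\infty]$,
\[
\TV\big(\PP^N_{\eta,\ell},\PP^N_{\eta,\ell'}\big)=2\Phi\big(\tfrac12\sqrt{V_N}\big)-1+o(1).
\]
\end{theorem}

Thus, unless $V_N\to\infty$, no estimator of $\ell$ is consistent at both $(\eta,\ell)$ and $(\eta,\ell')$ when $\ell<\ell'<\infty$. The same is true of $L_T/T$ and of each of $b_\pm,\sigma_\pm$. The transition has bounded width in $h$:
\[
2\gamma h=\log N+\tfrac12\log\log N+s+o(1)\qquad\text{gives}\qquad V_N\to\frac{\kappa e^{-s}}{8\sqrt\pi}.
\]
Theorem~\ref{th:tv} follows from an expansion of the likelihood.

\begin{theorem}\label{th:lan}
\begin{enumerate}[i)]
\item The Fisher information for $\log\ell$ in $(X_0,X_h)$, with $\eta$ fixed, is equivalent to
\[
\frac{\kappa}{\sqrt{32\pi}}\,(\gamma h)^{5/2}e^{-2\gamma h}.
\]
\item Assume $\liminf V_N>0$. There are random variables $Z_N$, with $Z_N\convl\cN$ under $\PP^N_{\eta,\ell}$, for which the following holds. If $\ell_N\in(0,\infty]$ and $\zeta_N:=\sqrt{V_N}\,(e^{-\tau(\ell_N/\ell-1)}-1)$ is bounded, then under $\PP^N_{\eta,\ell}$
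\[
\log\frac{\mathrm d\PP^N_{\eta,\ell_N}}{\mathrm d\PP^N_{\eta,\ell}}=\zeta_NZ_N-\frac{\zeta_N^2}{2}+o_\PP(1).
\]
\end{enumerate}
\end{theorem}

If $V_N\to\infty$, the choice
\begin{equation}\label{eq:local}
\ell_N(s)=\ell\Big(1+\frac{s}{\tau\sqrt{V_N}}\Big)
\end{equation}
gives $\zeta_N\to-s$, so the model is locally asymptotically normal in $\ell$. If $V_N\to V\in(0,\infty)$, the experiments indexed by $\ell(1+s/\tau)$, $s\in\RR$, converge to the observation of $\sqrt Ve^{-s}+\cN$. Both theorems are proved in Section~\ref{sec:lan}.

\subsection{Local time and parameters inference}\label{sec:estimator}

Given $\eta'=(q'_+,\alpha'_+,\alpha'_-)$, $a>0$ and $\cS'\subset\{+,-\}$, define the weight
\begin{equation}\label{eq:w}
w_{\eta',a,\cS'}(x,y)=\sum_{\pm\in\cS'}\frac{e^{\alpha'_\pm(|x|+|y|)/2}}{q'_\pm}\,
\varphi_{8a}\big(\alpha'_\pm(x-y)\big)\,\ind{\{\pm x,\,\pm y\,\in\,(0,\,a/\alpha'_\pm]\}}.
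\end{equation}
We choose its three arguments from the data. With sums over $0\le j<N$, and with $x^\pm=\max(\pm x,0)$, let
\[
\hat q_\pm=\frac1N\sum_j\ind{\{\pm X_{jh}>0\}},\qquad \hat m_\pm=\frac1N\sum_jX_{jh}^\pm,\qquad
\hat c=\hat q_+\hat q_--\frac1{2N}\sum_j\ind{\{X_{jh}X_{(j+1)h}<0\}}.
\]
Set $\hat\alpha_\pm=\hat q_\pm/\hat m_\pm$ and $\hat\eta=(\hat q_+,\hat\alpha_+,\hat\alpha_-)$. Let $\check\eta$ be a nearest point to $\hat\eta$ in $h^{-2}\mathbb Z^3$, and put
\[
\tilde\tau=-\log(\hat c\vee N^{-1/2}),\qquad \hat a=\sqrt h\,\big(\lfloor\tilde\tau/\sqrt h\rfloor-1\big),\qquad
\hat\cS=\{\pm:\hat m_\pm\ge\hat m_\mp-1/h\}.
\]
Let $\hat w=w_{\check\eta,\hat a,\hat\cS}$. For a fixed function $w$, write $M_w(\eta',\ell')=\EE_{\eta',\ell'}[w(X_0,X_h)]$. Our estimator is
\begin{equation}\label{eq:est}
\hat\ell=\inf\Big\{\ell'>0:\ M_{\hat w}(\hat\eta,\ell')\le\frac1N\sum_j\hat w(\X_j)\Big\}.
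\end{equation}
The function $M_{\hat w}(\hat\eta,\cdot)$ is monotone, and it is given explicitly by \eqref{eq:d} and \eqref{eq:contour} below. If some step is undefined, or \eqref{eq:est} is not in $(0,\infty)$, we set $\hat\ell=1$. Inserting $(\hat\eta,\hat\ell)$ in \eqref{eq:param} gives $\hat b_\pm$ and $\hat\sigma_\pm^2$.

\begin{theorem}\label{th:est}
Assume $V_N\to\infty$.
\begin{enumerate}[i)]
\item The estimators are consistent and asymptotically normal:
\[
\tau\sqrt{V_N}\left[\Big(\frac{\hat\ell}{\ell},\frac{T\hat\ell}{L_T},\frac{\hat b_+}{b_+},\frac{\hat b_-}{b_-},
\frac{\hat\sigma_+^2}{\sigma_+^2},\frac{\hat\sigma_-^2}{\sigma_-^2}\Big)-(1,\dots,1)\right]\convl(1,\dots,1)\,\cN .
\]
\item The estimator $\hat\ell$ is efficient. Let $\Lambda\ge0$ be bounded, continuous, even, and non-decreasing on $[0,\infty)$. Any estimators $\tilde\ell_N$, even with $\eta$ known, satisfy
\[
\lim_{K\to\infty}\liminf_{N}\sup_{|s|\le K}\EE_{\eta,\ell_N(s)}\Big[\Lambda\Big(\tau\sqrt{V_N}\Big(\frac{\tilde\ell_N}{\ell_N(s)}-1\Big)\Big)\Big]\ge\EE[\Lambda(\cN)],
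\]
and equality holds for $\hat\ell$.
\end{enumerate}
\end{theorem}

This theorem is proved in Section~\ref{sec:proofest}. The lag and $V_N$ may diverge arbitrarily slowly.

\subsection{Inference from the crossings}

The number of crossings of the threshold is a function of the signs of the observations. The signs have their own critical lag.

\begin{theorem}\label{th:signs}
The total variation distance between the laws of $(\sgn X_{jh})_{0\le j\le N}$ under $\PP^N_{\eta,\ell}$ and under $\PP^N_{\eta,\infty}$ tends to $0$ if $Nh^{-3}e^{-2\gamma h}\to0$, and to $1$ if $Nh^{-3}e^{-2\gamma h}\to\infty$.
\end{theorem}

This transition is at $2\gamma h=\log N-3\log\log N$. At $2\gamma h=\log N$, for example, the signs cannot distinguish $\ell$ from any larger value, while $\hat\ell$ converges with speed $(\log N)^{5/4}$.

\subsection{General scalar diffusions}

\begin{theorem}\label{th:general}
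Let $X$ be a positive recurrent, stationary solution of $\mathrm dX_t=b(X_t)\vd t+\sigma(X_t)\vd W_t$ on an open interval, where $\sigma>0$ and $(1+|b|)/\sigma^2$ is locally integrable. Assume that its spectral gap $\gamma$ is positive. For $2\gamma h\ge1$, the mutual information satisfies
\[
I(X_0;X_h)\le4(1+\gamma h)e^{-2\gamma h}.
\]
The total variation distance between $(X_{jh})_{0\le j\le N}$ and an independent sample from the stationary law tends to $0$ if $Nhe^{-2\gamma h}\to0$. It tends to $1$ if $\limsup 2\gamma h/\log N<1$.
\end{theorem}

For the Ornstein--Uhlenbeck process, $I(X_0;X_h)=-\frac12\log(1-e^{-2\gamma h})$ and the transition is at $2\gamma h=\log N+O(1)$. No scalar diffusion with gap $\gamma$ has a transition beyond $\log N+\log\log N+O(1)$. The threshold diffusion lies halfway between these two values. Theorems~\ref{th:signs} and~\ref{th:general} are proved in Section~\ref{sec:last}.

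\subsection{Derivation of the estimator and comments on the results}\label{sec:comments}

\paragraph{Derivation of the estimator.}
Split the transition density according to whether the path visits $0$ between two observations. Paths that visit $0$ produce the stationary density, up to an error of order $e^{-\tau}$ in $L^2$. On a slow side, paths that avoid $0$ contribute about $e^{-\tau}w_{\eta,\tau,\cS}$ to the likelihood ratio against independence. The squared norm of this term is spread evenly along the diagonal, up to the distance $\tau/\alpha_\pm=|b_\pm|h/4$ near which the term stops being small. It is larger than the squared error by a factor $\omega^2\asymp\sqrt h$, which explains both the weight \eqref{eq:w} and the term $\frac12\log\log N$.

Lemma~\ref{lem:score} makes this precise. It implies that, for $\rho\in[0,1]$, the pairs lying on a slow side within distance $\rho|b_\pm|h/4$ of the threshold contribute asymptotically a fraction $\rho$ of the Fisher information. The pairs on opposite sides contribute a vanishing fraction.

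\paragraph{The Tanaka estimator at a fixed lag.}
Let $L_{h,N}=2\sum_j|X_{(j+1)h}|\ind{\{X_{jh}X_{(j+1)h}<0\}}$. Lemma~1 in the March 2024 version of \cite{MP} states that $L_{h,N}/(Nh)\to\ell$ for every fixed $h$. This would make $L_{h,N}$ a natural candidate for large lags, but the statement needs a correction. Almost surely,
\[
\tfrac12L_{h,1}=X_h^+-X_0^+-\ind{\{X_0>0\}}(X_h-X_0).
\]
By stationarity, $\EE[L_{h,1}]=-2\int_0^h\EE[\ind{\{X_0>0\}}b(X_s)]\vd s$. The ergodic theorem then gives, for fixed $h$,
\[
\frac{L_{h,N}}{Nh}\xrightarrow[N\to\infty]{\mathrm{a.s.}}\ell-\frac{|b_+|+b_-}{h}\int_0^h\PP(X_0X_s<0)\vd s<\ell .
\]
Estimators built on $L_{h,N}$ inherit this bias at a fixed lag. The bias vanishes as $h\to0$. From \cite{MP} we use only the classical formulas for the stationary law and the resolvent.

\paragraph{Deterministic initial condition.}
If $X_0=x$, then by Lemma~\ref{lem:gap} the law of $(X_{h+t})_{t\ge0}$ is within $O(e^{-\gamma h})$ of the stationary law in total variation, locally uniformly in $\theta$. Hence Theorems~\ref{th:tv}, \ref{th:est} and~\ref{th:signs} remain true after the first observation is discarded.

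\section{Technical material and proofs}\label{sec:proofs}

Section~\ref{sec:tools} gives estimates on the transition density, and Section~\ref{sec:score} uses them to expand the score. The remaining sections prove the theorems. Constants $C,c_0>0$ depend only on $\theta$ and may change from line to line, and $h$ is taken large enough. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\mu)$ or $L^2(\mu\otimes\mu)$. A dot denotes a time derivative.

\subsection{Technical tools: spectral gap, killed process and resolvent kernel}\label{sec:tools}

We begin with a diffusion as in Theorem~\ref{th:general}. Its semigroup $P_t=e^{-tH}$ is self-adjoint on $L^2(\mu)$. The form of $H$ is $\cE(f)=\frac12\int\sigma^2f'^2\vd\mu$, defined on the locally absolutely continuous $f\in L^2(\mu)$ for which it is finite. The transition density $k_t(x,y)$ with respect to $\mu$ is symmetric, continuous and positive \cite{IM,BS}. The spectral gap is the largest $\gamma$ such that $\gamma\Var_\mu f\le\cE(f)$ for all $f$.

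By the Markov property, $|\mathrm{Cov}(g(\X_0),g(\X_j))|\le e^{-\gamma h(j-1)}\Var g(\X_0)$ for $j\ge1$. Therefore
\begin{equation}\label{eq:var}
\Var\sum_{j<N}g(\X_j)\le5N\Var g(\X_0)\qquad\text{if }\gamma h\ge1.
\end{equation}
The next lemma uses a test function argument related to Muckenhoupt's criterion \cite{Muck}.

\begin{lemma}\label{lem:gap}
Let $F$ be the distribution function of $\mu$, and let $G=F(1-F)$. For $2\gamma t\ge1$,
\[
\|k_t(x,\cdot)-1\|^2\le\frac{e^{-2\gamma t}}{G(x)},\qquad |k_{2t}(x,y)-1|\le\frac{e^{-2\gamma t}}{\sqrt{G(x)G(y)}}.
\]
\end{lemma}

\begin{proof}
Fix $x$ and write $F=F(x)$. Let $\mu(f)=0$, and let $f_-$ and $f_+$ be the restrictions of $f-f(x)$ to the left and to the right of $x$, extended by zero. Since $\mu(f_-)^2\le F\mu(f_-^2)$,
\[
\mu(f_-)^2\le\frac F{1-F}\Var_\mu f_-\le\frac F{1-F}\frac{\cE(f_-)}\gamma .
\]
The symmetric bound holds for $f_+$. As $f(x)=-\mu(f_-)-\mu(f_+)$, the Cauchy--Schwarz inequality gives
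\[
f(x)^2\le\Big(\frac F{1-F}+\frac{1-F}F\Big)\frac{\cE(f)}\gamma\le\frac{\cE(f)}{\gamma G(x)}.
\]
Take $f=P_tg$ with $g$ bounded, $\mu(g)=0$ and $\|g\|=1$. Then $\cE(f)\le\sup_{s\ge\gamma}se^{-2st}=\gamma e^{-2\gamma t}$. The supremum over $g$ gives the first bound. The second follows from $k_{2t}(x,y)-1=\langle k_t(x,\cdot)-1,k_t(y,\cdot)-1\rangle$.
\end{proof}

We return to \eqref{eq:sde}. Let $T_0$ be the hitting time of $0$, and let $e^{-tH_0}$ be the semigroup of $X$ killed at $T_0$. The form of $H_0$ is $\cE$ restricted to $\{f(0)=0\}$. We use the coordinates
\[
u=\alpha_{\sgn x}|x|,\qquad v=\alpha_{\sgn y}|y|.
\]
On the quadrant $\{\pm x>0,\pm y>0\}$ we have $\mu\otimes\mu=q_\pm^2e^{-u-v}\vd u\vd v$. There the killed process is a killed Brownian motion with drift, whose density with respect to $\mu$ is
\begin{equation}\label{eq:d}
d_t(x,y)=q_\pm^{-1}e^{-\gamma_\pm t+(u+v)/2}\big(\varphi_{8\gamma_\pm t}(u-v)-\varphi_{8\gamma_\pm t}(u+v)\big).
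\end{equation}
We set $d_t=0$ when $xy\le0$, and define $r_t$ by
\[
k_t=1+d_t+r_t .
\]
By \eqref{eq:d} and Young's inequality, $e^{-tH_0}$ has norm at most $e^{-\gamma t}$, so $H_0\ge\gamma$. Hence $\gamma\Var_\mu f\le\gamma\|f-f(0)\|^2\le\cE(f)$, and the spectral gap is at least $\gamma$. Lemma~\ref{lem:res}\,ii) below shows that it equals $\gamma$. Since $G(x)\ge q_+q_-e^{-u}$, Lemma~\ref{lem:gap} gives
\begin{equation}\label{eq:point}
|k_t(x,y)-1|\le Ce^{-\gamma t+(u+v)/2},\qquad\gamma t\ge1.
\end{equation}

Put $D_\pm=\sigma_\pm\sqrt{2(\lambda+\gamma_\pm)}$, $A_\pm=|b_\pm|+D_\pm$, and
\[
\psi_\lambda(x)=\EE_x[e^{-\lambda T_0}]=\exp\big(-(D_\pm-|b_\pm|)|x|/\sigma_\pm^2\big),\qquad\pm x\ge0.
\]
The speed measure has mass $2/\ell$, and the Wronskian is $2\lambda(A_+^{-1}+A_-^{-1})$; see \cite[Section~4.1]{MP}. Their ratio is the Laplace transform of $k_t(0,0)$. The strong Markov property at $T_0$ and symmetry then give
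\begin{equation}\label{eq:laplace}
\int_0^\infty e^{-\lambda t}\big(1+r_t(x,y)\big)\vd t=\frac{A_+A_-\,\psi_\lambda(x)\psi_\lambda(y)}{\ell\lambda(A_++A_-)}=:U_\lambda(x,y).
\end{equation}
This function of $\lambda$ is holomorphic off $(-\infty,-\gamma]\cup\{0\}$, a region where $\operatorname{Re}D_\pm>0$. It has a simple pole of residue $1$ at $0$, and it is $O(|\lambda|^{-1/2})$ at infinity. Deforming the inversion contour gives
\begin{equation}\label{eq:contour}
r_t(x,y)=\frac1{2\pi i}\int_\Gamma e^{\lambda t}U_\lambda(x,y)\vd\lambda,\qquad
\Gamma=\{-\gamma/2+se^{\pm3\pi i/4}:s\ge0\},
\end{equation}
with $\Gamma$ oriented upwards. In particular $k_t(x,y)$ is smooth in $t$ and in $\theta$.

\begin{lemma}\label{lem:res}
\begin{enumerate}[i)]
\item Let $p^{\theta'}_t$ be the Lebesgue density of $(X_0,X_t)$ under $\theta'=(\eta',\ell')$. For $\theta'$ in a neighborhood of $\theta$ and $t\ge1$,
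\[
|\nabla_{\theta'}p_t^{\theta'}(x,y)|\le C(1+|x|+|y|)\Big(\mu_{\eta'}(x)\mu_{\eta'}(y)+e^{-\gamma t/2}\sqrt{\mu_{\eta'}(x)\mu_{\eta'}(y)}\Big).
\]
\item Let $c(t)=\mathrm{Cov}(\ind{\{X_0>0\}},\ind{\{X_t>0\}})=q_+q_--\frac12\PP(X_0X_t<0)$. Then $c(t)\asymp t^{-3/2}e^{-\gamma t}$ as $t\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
i) Take a small compact neighborhood on which $\gamma'_\pm\ge3\gamma/4$. Then \eqref{eq:contour} holds on it with the same $\Gamma$. Drop the primes and differentiate the three terms of $p_t=\mu(x)\mu(y)(1+d_t+r_t)$. The bound is immediate for the first term, and follows from \eqref{eq:d} for the second. For the third, note that
\[
\mu(x)\psi_\lambda(x)=\sqrt{q_\pm\alpha_\pm\mu(x)}\,e^{-D_\pm|x|/\sigma_\pm^2}.
\]
On $\Gamma$, the quantities $|\lambda|$, $|D_\pm|$ and $|A_++A_-|$ are bounded away from $0$. So the gradient of $\mu(x)\mu(y)U_\lambda(x,y)$ is at most $(1+|x|+|y|)\sqrt{\mu(x)\mu(y)}$ times a polynomial in $s$. Finally, $|e^{\lambda t}|=e^{-\gamma t/2-st/\sqrt2}$, with $\gamma$ the gap at $\theta$.

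ii) We have $\int_{\{\pm x>0\}}\psi_\lambda\vd\mu=\ell/A_\pm$. Integrating \eqref{eq:laplace} over $x>0>y$ gives
\[
\int_0^\infty e^{-\lambda t}c(t)\vd t=\frac{q_+q_-}\lambda-\frac\ell{\lambda(A_++A_-)}.
\]
By the spectral theorem, $c(t)=\int_{[\gamma,\infty)}e^{-st}\nu(\mathrm ds)$ for a finite measure $\nu$. The transform above extends continuously to the cut from the upper half plane. By Stieltjes inversion, $\nu$ has density
\[
\frac{\ell}{\pi s}\,\frac{\sum_\pm\sigma_\pm\sqrt{2(s-\gamma_\pm)^+}}{|A_++A_-|^2},
\]
where $A_\pm$ are evaluated at $\lambda=-s+i0$. This is equivalent to a positive multiple of $\sqrt{s-\gamma}$ as $s\downarrow\gamma$, which proves the claim.
\end{proof}

One sees from \eqref{eq:d} that $\|d_t\|=\infty$. In contrast, $r_t$ is small in $L^2$.

\begin{lemma}\label{lem:hs}
For $\gamma t\ge2$ we have $\|r_t\|+\|\dot r_t\|\le Ce^{-\gamma t}$.
\end{lemma}

\begin{proof}
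We use the following inequality \cite{Kit}: if $R,R_0$ are bounded self-adjoint operators and $g$ is Lipschitz, then $\|g(R)-g(R_0)\|_{\mathrm{HS}}\le\mathrm{Lip}(g)\|R-R_0\|_{\mathrm{HS}}$, where HS denotes the Hilbert--Schmidt norm.

Let $\beta=\gamma-1/t\ge1/t$, $R=(H-\beta)^{-1}$ and $R_0=(H_0-\beta)^{-1}$. Both operators have norm at most $t$. If $Rf(0)=0$, then $Rf$ lies in the form domain of $H_0$ and solves the weak equation that defines $R_0f$, so $Rf=R_0f$. Thus $R-R_0$ has rank at most one, and $\|R-R_0\|_{\mathrm{HS}}\le2t$.

For $i\in\{0,1\}$, let $g_i(1/s)=(\beta+s)^ie^{-t(\beta+s)}$ for $s>0$, and let $g_i=0$ on $(-\infty,0]$. Then
\[
\mathrm{Lip}(g_i)\le\sup_{s>0}s^2\big(1+t(1+\beta+s)\big)e^{-t(\beta+s)}\le Ct^{-1}e^{-\gamma t}.
\]
On constant functions $R$ acts as $-1/\beta<0$. Hence $g_0(R)f=P_tf-\mu(f)$ and $g_1(R)=HP_t$, while $g_i(R_0)=H_0^ie^{-tH_0}$. The kernel of $g_i(R)-g_i(R_0)$ is therefore $r_t$ for $i=0$ and $-\dot r_t$ for $i=1$. The lemma follows.
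\end{proof}

\subsection{The score at large lags}\label{sec:score}

Call the weight $w_{\eta',a,\cS'}$ \emph{admissible} if
\[
|\eta'-\eta|_\infty\le h^{-2},\qquad \tau-3\sqrt h\le a\le\tau,\qquad \cS'=\cS.
\]
The main example is $w^*=w^*_h:=w_{\eta,\gamma h,\cS}$.

\begin{lemma}\label{lem:w}
Uniformly over admissible $w$, and over $|t-h|\le K$ for any fixed $K$:
\begin{enumerate}[i)]
\item $\|w\|\sim\omega$ and $\|w-w_t^*\|=o(\omega)$;
\item $0\le w\le C\tau^{-1/2}e^\tau$ and $\|\int w(\cdot,y)\mu(\mathrm dy)\|\le C$;
\item $k_h\le C$ on the support of $w$, and $\|w(\sqrt{k_h}-1)\|=o(\omega)$.
\end{enumerate}
\end{lemma}

\begin{proof}
On the quadrant of a slow side,
\[
w=(1+O(1/h))\,q_\pm^{-1}e^{(u+v)/2}\varphi_s(u-v)\ind{\{u,v\le a'\}},
\]
with $s\sim8\tau$, $a'\sim\tau$ and $a'\le\tau+1$. Multiplication by $q_\pm e^{-(u+v)/2}$ is an isometry from $L^2(\mu\otimes\mu)$ on the quadrant to $L^2(\mathrm du\vd v)$. Now
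\[
\iint_{[0,a']^2}\varphi_s(u-v)^2\vd u\vd v=\frac{a'}{\sqrt{4\pi s}}+O(1)\sim\sqrt{\frac\tau{32\pi}}.
\]
Also $\int(\varphi_s-\varphi_{8\tau})^2=o(\tau^{-1/2})$ by scaling. So changing $s$ or $a'$ by $o(\tau)$ changes $w$ by $o(\omega)$ in norm, which proves i). Part ii) follows from the formula for $w$ and Young's inequality.

The first assertion of iii) follows from \eqref{eq:point}. On the support of $w$ we have $d_h\le C\tau^{-1/2}$. By ii) and Lemma~\ref{lem:hs},
\[
\|w(\sqrt{k_h}-1)\|\le\|wd_h\|+\|wr_h\|\le C\tau^{-1/2}(\omega+1).\qedhere
\]
\end{proof}

The next lemma is the main estimate.

\begin{lemma}\label{lem:score}
As $h\to\infty$, $\ \big\|\dot k_h/\sqrt{k_h}+\gamma e^{-\tau}w^*\big\|=o(\omega e^{-\tau})$.
\end{lemma}

\begin{proof}
We omit the index $h$. On the quadrant $\pm$, put $\tau_\pm=\gamma_\pm h$, $\varphi=\varphi_{8\tau_\pm}$, $m=(u+v)/2$, $z=u-v$, and
\[
\bar d=q_\pm^{-1}e^{m-\tau_\pm}\varphi(z).
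\]
Set $\bar d=0$ when $xy\le0$. With $\xi=uv/(4\tau_\pm)$ we have $d=\bar d\,(1-e^{-\xi})\le\bar d$, and
\begin{equation}\label{eq:ddot}
\Big|\frac{\dot d}d+\gamma_\pm\Big|=\frac1h\Big|\frac{z^2}{16\tau_\pm}-\frac12-\frac\xi{e^\xi-1}\Big|\le\frac Ch\Big(1+\frac{z^2}\tau\Big).
\end{equation}
Let $\varepsilon=\tau^{-1/8}$ and $B=\{|r|>\varepsilon\}\cup\{\bar d>\varepsilon\}$. On a quadrant, $\bar d\le\varepsilon$ if and only if
\[
m\le m_*(z):=\tau_\pm+\log\frac{q_\pm\varepsilon}{\varphi(z)}.
\]
For large $h$ we have $0\le m_*(z)-\tau_\pm\le C(\log\tau+z^2/\tau)$. We shall use $\int|z|^i\varphi(z)^2\vd z\le C\tau^{(i-1)/2}$ for $0\le i\le6$.

\smallskip
\textit{Step 1: the set $B$ has small probability.}
On each quadrant, $\mu\otimes\mu=q_\pm^2e^{-2m}\vd m\vd z$ on $\{m>|z|/2\}$. Hence
\[
\int_{\{\bar d>\varepsilon\}}\bar d\vd(\mu\otimes\mu)\le\int q_\pm e^{-\tau_\pm-m_*(z)}\varphi(z)\vd z
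=\frac{e^{-2\tau_\pm}}\varepsilon\int\varphi^2\le\frac{Ce^{-2\tau}}{\varepsilon}.
\]
On $B$ we have $k\le3(|r|\vee\bar d)/\varepsilon\le3\varepsilon^{-2}r^2+3\varepsilon^{-1}\bar d\,\ind{\{\bar d>\varepsilon\}}$. By Lemma~\ref{lem:hs},
\begin{equation}\label{eq:B}
\PP(\X_0\in B)\le C\varepsilon^{-2}e^{-2\tau}=C\tau^{1/4}e^{-2\tau}.
\end{equation}

\textit{Step 2: the score outside $B$.}
We have $\bar d^{\,2}\vd(\mu\otimes\mu)=e^{-2\tau_\pm}\varphi(z)^2\vd m\vd z$. By \eqref{eq:ddot}, on each quadrant,
\[
\|(\dot d+\gamma_\pm d)\ind{\{\bar d\le\varepsilon\}}\|^2\le\frac{Ce^{-2\tau}}{h^2}\int m_*(z)\Big(1+\frac{z^2}\tau\Big)^2\varphi(z)^2\vd z\le Ce^{-2\tau}.
\]
If the side is not slow, then $\|d\ind{\{\bar d\le\varepsilon\}}\|^2\le C\sqrt\tau e^{-2\tau_\pm}\le Ce^{-2\tau}$ on its quadrant. If it is slow, then $e^{-\tau}w^*=\bar d\,\ind{\{m\le\tau-|z|/2\}}$ on its quadrant, and there
\begin{align*}
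\|\bar d-d\|^2&=e^{-2\tau}\int_0^\infty s\varphi(s)^2\vd s\le Ce^{-2\tau},\\
\|\bar d\,\ind{\{\bar d\le\varepsilon\}}-e^{-\tau}w^*\|^2&\le e^{-2\tau}\int\Big(m_*(z)-\tau+\frac{|z|}2\Big)\varphi(z)^2\vd z\le Ce^{-2\tau}.
\end{align*}
Together with $\|\dot r\|\le Ce^{-\tau}$, these bounds give $\|(\dot k+\gamma e^{-\tau}w^*)\ind{B^c}\|\le Ce^{-\tau}$. Since $|k-1|\le2\varepsilon$ on $B^c$,
\[
\big\|(\dot k/\sqrt k+\gamma e^{-\tau}w^*)\ind{B^c}\big\|\le Ce^{-\tau}(1+\varepsilon\omega)=o(\omega e^{-\tau}).
\]
Moreover $\bar d\le\varepsilon$ on the support of $w^*$, so $\|e^{-\tau}w^*\ind B\|\le C\tau^{-1/2}\varepsilon^{-1}\|r\|\le Ce^{-\tau}$.

\smallskip
\textit{Step 3: the score on $B$.}
Let $S=(\dot k/k)(\X_0)$. It remains to show that $\EE[S^2\ind{\{\X_0\in B\}}]=o(\omega^2e^{-2\tau})$. We claim that, with $p=2\tau$,
\begin{equation}\label{eq:Lp}
\EE_x[|S|^p]^{1/p}\le C\qquad\text{whenever }u\ge\tau/2.
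\end{equation}
If $u,v<\tau/2$, then $\bar d$ and $|r|$ are $O(e^{-\tau/2})$ by \eqref{eq:point}. So $B\subset\{u\vee v\ge\tau/2\}$. By symmetry, \eqref{eq:Lp} then bounds the $L^p$ norm of $S\ind{\{\X_0\in B\}}$. H\"older's inequality and \eqref{eq:B} give
\[
\EE[S^2\ind{\{\X_0\in B\}}]\le C\big(\tau^{1/4}e^{-2\tau}\big)^{1-1/\tau}\le C\tau^{1/4}e^{-2\tau},
\]
which suffices because $\omega^2\asymp\tau^{1/2}$.

To prove \eqref{eq:Lp}, let $\pm$ be the sign of $x$. Under $\PP_x$, the time $T_0$ has density
\[
f(s)=\frac{|x|}{\sigma_\pm\sqrt{2\pi s^3}}\exp\Big(-\frac{(|x|-|b_\pm|s)^2}{2\sigma_\pm^2s}\Big),
\]
which is smooth and vanishes at $0$ with all its derivatives. Hence
\[
k(x,y)=d(x,y)+\int_0^hf(s)k_{h-s}(0,y)\vd s,\qquad \dot k(x,y)=\dot d(x,y)+\int_0^hf'(s)k_{h-s}(0,y)\vd s.
\]
So $\dot k/k$ is a weighted average of $\dot d/d$ and of the values $f'(s)/f(s)$. Apply Jensen's inequality and integrate against $k(x,y)\mu(\mathrm dy)$:
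\[
\EE_x[|S|^p]\le\EE_x\big[|(\dot d/d)(x,X_h)|^p\ind{\{T_0>h\}}\big]+\EE_x\big[|(f'/f)(T_0)|^p\big].
\]
On $\{T_0>h\}$ we have $|z|\le C(h+|W_h|)$, so \eqref{eq:ddot} gives $|\dot d/d|\le C(1+W_h^2/h^2)$. The $L^p$ norm of this bound is at most $C(1+p/h)\le C$.

For the second term, $|f'(s)/f(s)|\le C(1+x^2/s^2)$ because $|x|\ge1$. Let $\rho\ge2|b_\pm|$. For $T_0\le|x|/\rho$ to occur, $\sigma_\pm W$ must move a distance $|x|/2$ towards the threshold before time $|x|/\rho$. Therefore
\[
\PP_x(|x|/T_0\ge\rho)\le e^{-\rho|x|/(8\sigma_\pm^2)}\le e^{-c_0\tau\rho}.
\]
Comparison with an exponential variable shows that the $L^{2p}$ norm of $|x|/T_0$ is at most $2|b_\pm|+2p/(c_0\tau)\le C$. This proves \eqref{eq:Lp}.
\end{proof}

\begin{lemma}\label{lem:dqm}
Set $k_\infty=1$ and fix $K$. Uniformly in $h'\in[h-K,\infty]$, with $\delta=e^{-\gamma h'}-e^{-\gamma h}$,
\[
\big\|2(\sqrt{k_{h'}}-\sqrt{k_h})-\delta w^*\big\|\le o(1)\,|\delta|\,\omega.
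\]
\end{lemma}

\begin{proof}
The function inside the norm is $\int_h^{h'}J_t\vd t$, where $J_t=\dot k_t/\sqrt{k_t}+\gamma e^{-\gamma t}w_h^*$. For $h'=\infty$ this uses \eqref{eq:point}. Fix $K'\ge K\vee1$. By Lemmas~\ref{lem:w} and~\ref{lem:score}, $\|J_t\|=o(\omega)e^{-\gamma t}$ uniformly in $|t-h|\le K'$. So this range of $t$ contributes $o(1)|\delta|\omega$.

If $h'>h+K'$, then $|\delta|\ge c_0e^{-\tau}$. Lemma~\ref{lem:score} also gives $\|J_t\|\le Ct^{1/4}e^{-\gamma t}$ for $t\ge h$. The remaining range thus contributes at most $CK'^{1/4}e^{-\gamma K'}|\delta|\omega$. Let $K'\to\infty$.
\end{proof}

\subsection{Proofs of Theorems~\ref{th:tv} and~\ref{th:lan}}\label{sec:lan}

\begin{proof}[Proof of Theorem~\ref{th:lan}]
Under $(\eta,\ell')$, the transition density at lag $h$ is $k_{h\ell'/\ell}$. The Fisher information in i) is therefore $h^2\|\dot k_h/\sqrt{k_h}\|^2$. By Lemma~\ref{lem:score} it is equivalent to $\tau^2\omega^2e^{-2\tau}$, which proves i). For ii), let
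\[
Y_j=\frac{w^*(\X_j)}{\omega\sqrt N},\qquad Z_N=\sum_{j<N}(Y_j-\EE Y_j).
\]

\textit{Step 1: asymptotic normality of $Z_N$.}
By Lemma~\ref{lem:w}, $0\le Y_j\le C(\tau V_N)^{-1/2}\to0$ and $N\EE[Y_0^2]\to1$. By \eqref{eq:var}, $\Var\sum_jY_j^2\le5N\EE[Y_0^4]\to0$. Hence $\sum_jY_j^2\to1$ in probability.

Let $\bar Y_j=\EE[Y_j\mid X_{jh}]$. Parts ii) and iii) of Lemma~\ref{lem:w} give $N\EE[\bar Y_0^2]\le C\omega^{-2}\to0$. By \eqref{eq:var} again, $Z_N=\sum_j(Y_j-\bar Y_j)+o_\PP(1)$. The summands are martingale differences, they are bounded by a constant tending to $0$, and the sum of their squares tends to $1$ in probability. McLeish's theorem \cite{McL} gives $Z_N\convl\cN$.

\smallskip
\textit{Step 2: the expansion.}
We follow Le Cam's square root argument, as in \cite[Theorem~7.2]{vdV}. Let $h'=h\ell_N/\ell$ and $\delta=e^{-\gamma h'}-e^{-\gamma h}$, so that $\zeta_N=\delta\omega\sqrt N$. Since $\zeta_N/\sqrt{V_N}$ is bounded, $h'\ge h-K$ for some $K$. Put $\xi_j=\sqrt{k_{h'}/k_h}(\X_j)-1$. By Lemmas~\ref{lem:w} and~\ref{lem:dqm},
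\[
N\,\EE\big[(\xi_0-\tfrac12\zeta_NY_0)^2\big]=N\big\|\sqrt{k_{h'}}-\sqrt{k_h}-\tfrac12\delta w^*\sqrt{k_h}\big\|^2\to0.
\]
With Step 1 and \eqref{eq:var}, this yields
\[
\max_j|\xi_j|=o_\PP(1),\qquad\sum_j\xi_j^2=\frac{\zeta_N^2}4+o_\PP(1),\qquad2\sum_j(\xi_j-\EE\xi_j)=\zeta_NZ_N+o_\PP(1).
\]
Since $\EE[(1+\xi_0)^2]=1$, we also have $2N\EE\xi_0=-N\EE[\xi_0^2]=-\zeta_N^2/4+o(1)$. The law of $X_0$ does not depend on $\ell$, so the log-likelihood ratio is
\[
2\sum_j\log(1+\xi_j)=2\sum_j\xi_j-(1+o_\PP(1))\sum_j\xi_j^2=\zeta_NZ_N-\frac{\zeta_N^2}2+o_\PP(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:tv}]
Passing to a subsequence, assume $V_N\to V\in[0,\infty]$. If $0<V<\infty$, apply Theorem~\ref{th:lan} with $\ell_N=\ell'$, for which $\zeta_N\to-\sqrt V$. The total variation distance is the expectation of the bounded continuous function $x\mapsto(1-x)^+$ of the likelihood ratio. It therefore converges to
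\[
\EE\big[(1-e^{-\sqrt V\cN-V/2})^+\big]=2\Phi(\sqrt V/2)-1.
\]
If $V=0$ or $V=\infty$, fix $V'\in(0,\infty)$ and compare with the sample size $\lceil V'e^{2\tau}/\omega^2\rceil$ at the same lag. The distance is non-decreasing in the sample size. Letting $V'\to V$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{th:est}}\label{sec:proofest}

\textit{Step 1: reduction to a deterministic weight.}
By \eqref{eq:var}, each of $\hat\eta-\eta$, $\hat m_\pm-q_\pm/\alpha_\pm$ and $\hat c-c(h)$ is $O_\PP(N^{-1/2})$. Since $V_N\to\infty$, we have $N^{-1/2}\le\omega e^{-\tau}=o(h^{-2})$. By \eqref{eq:param}, the slow sides are those that maximize $q_\pm/\alpha_\pm$. Hence $\hat\cS=\cS$ and $|\check\eta-\eta|_\infty\le h^{-2}$ with probability tending to $1$. Next,
\[
e^{-\tilde\tau}\le c(h)+O_\PP(N^{-1/2})=O_\PP(\omega e^{-\tau}),\qquad c(h)\le\hat c+O_\PP(N^{-1/2})\le O_\PP(1)\,e^{-\tilde\tau}.
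\]
By Lemma~\ref{lem:res}\,ii), $\tilde\tau=\tau+O_\PP(\log h)$. So $\tau-3\sqrt h\le\hat a\le\tau$ with probability tending to $1$.

Because of the rounding, $\hat w$ then belongs to a deterministic set of at most $3^3\cdot4$ admissible weights. This is Le Cam's discretization device \cite[Section~5.7]{vdV}. By a union bound, it suffices to prove
\begin{equation}\label{eq:linear}
\tau\sqrt{V_N}\,(\hat\ell/\ell-1)=-Z_N+o_\PP(1)
\end{equation}
with $\hat w$ replaced by an arbitrary deterministic sequence of admissible weights $w$. Write $M=M_w$ and $\bar w=N^{-1}\sum_jw(\X_j)$.

\smallskip
\textit{Step 2: monotonicity.}
Since $\varphi_{8a}=\varphi_{4a}*\varphi_{4a}$, each summand of \eqref{eq:w} has the form $\int_\RR g_s(x)g_s(y)\vd s$ with $g_s$ non-negative and bounded. For a reversible semigroup, $t\mapsto\langle g_s,P_tg_s\rangle$ is continuous and non-increasing. As $\ell'$ is a time scale, $M(\eta',\cdot)$ is continuous and non-increasing for every $\eta'$.

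\smallskip
\textit{Step 3: expansion of the moment equation.}
Fix $s\in\RR$ and let $\ell_N=\ell_N(s)$ as in \eqref{eq:local}. By Lemma~\ref{lem:w}, $\EE[(w-w^*)^2(\X_0)]=o(\omega^2)$. Then \eqref{eq:var} gives
\begin{equation}\label{eq:e1}
\frac{\sqrt N}\omega\big(\bar w-M(\eta,\ell)\big)=Z_N+o_\PP(1).
\end{equation}
Let $h'=h\ell_N/\ell$, let $\delta$ be as in Lemma~\ref{lem:dqm}, and let $\Delta=\sqrt{k_{h'}}-\sqrt{k_h}$. By Lemmas~\ref{lem:w} and~\ref{lem:dqm}, and since $|\delta|\sup w\to0$,
\begin{equation}\label{eq:e2}
M(\eta,\ell_N)-M(\eta,\ell)=2\langle w\sqrt{k_h},\Delta\rangle+\langle w\Delta,\Delta\rangle
=\delta\omega^2(1+o(1))=\frac\omega{\sqrt N}(-s+o(1)).
\end{equation}
It remains to replace $\eta$ by $\hat\eta$. If $|\eta''-\eta|_\infty\le h^{-2}$, then $w(x,y)\sqrt{\mu_{\eta''}(x)\mu_{\eta''}(y)}\le C$. Also, $w$ is supported in $[-Ch,Ch]^2$. Lemma~\ref{lem:res}\,i) therefore gives
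\[
|\nabla_\eta M(\eta'',\ell_N)|\le C\iint_{[-Ch,Ch]^2}(1+|x|+|y|)\Big(\sqrt{\mu_{\eta''}(x)\mu_{\eta''}(y)}+e^{-\tau/2}\Big)\vd x\vd y\le C.
\]
So $M(\hat\eta,\ell_N)-M(\eta,\ell_N)=O_\PP(N^{-1/2})$, which is negligible because $\omega\to\infty$. With \eqref{eq:e1} and \eqref{eq:e2},
\[
\frac{\sqrt N}\omega\big(\bar w-M(\hat\eta,\ell_N(s))\big)=Z_N+s+o_\PP(1).
\]
The left side is non-decreasing in $s$, so the remainder is uniform on compact sets. Since $Z_N$ is tight, the first zero of the left side is $-Z_N+o_\PP(1)$. This is \eqref{eq:linear}.

\smallskip
\textit{Step 4: conclusion.}
Tanaka's formula reads
\[
\tfrac12L_T=X_T^+-X_0^++|b_+|\int_0^T\ind{\{X_t>0\}}\vd t-\sigma_+\int_0^T\ind{\{X_t>0\}}\vd W_t.
\]
Each term has variance $O(T)$, because $c(t)$ is integrable. So $L_T/T=\ell+O_\PP(T^{-1/2})$. Since $\tau\sqrt{V_N}=o(\sqrt N)$, this error and that of $\hat\eta$ are negligible. Part i) follows from \eqref{eq:linear} and \eqref{eq:param}.

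By Theorem~\ref{th:lan}, the family $\PP^N_{\eta,\ell_N(s)}$ is locally asymptotically normal, with unit information and central sequence $-Z_N$. The inequality in ii) is the H\'ajek--Le Cam local asymptotic minimax bound for this family \cite[Section~II.12]{IH}. By \eqref{eq:linear} and Le Cam's third lemma, $\tau\sqrt{V_N}(\hat\ell/\ell_N(s_N)-1)\convl\cN$ under $\PP^N_{\eta,\ell_N(s_N)}$ for every bounded sequence $s_N$. This gives equality for $\hat\ell$. \qed

\subsection{Proofs of Theorems~\ref{th:signs} and~\ref{th:general}}\label{sec:last}

\begin{proof}[Proof of Theorem~\ref{th:signs}]
Under both laws the proportion of crossings has variance $O(1/N)$, and its two means differ by $2c(h)$. By Lemma~\ref{lem:res}\,ii), it separates the laws when $Nh^{-3}e^{-2\tau}\to\infty$.

For the other direction, let $\chi_\pm=\ind{\{\pm x>0\}}$, $q_*=q_+\wedge q_-$ and $\epsilon_j=\sgn X_{jh}$. Let $g_j$ be the density with respect to $\mu$ of $X_{jh}$ given $\epsilon_0,\dots,\epsilon_{j-1}$. Then $g_0=1$ and
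\[
g_{j+1}=P_h\tilde g_j,\qquad\tilde g_j=\chi_{\epsilon_j}g_j/\mu(\chi_{\epsilon_j}g_j).
\]
If $\|g_j-1\|\le q_*/2$, then $\mu(\chi_{\epsilon_j}g_j)\ge q_*/2$ and $\|\tilde g_j\|\le3/q_*$, so $\|g_{j+1}-1\|\le3e^{-\tau}/q_*$. For large $h$, induction gives $\|g_j-1\|\le Ce^{-\tau}$ for all $j$ and all sequences of signs. Hence $\|\tilde g_j-\chi_{\epsilon_j}/q_{\epsilon_j}\|\le Ce^{-\tau}$. Since $\|P_h\chi_+-q_+\|\le e^{-\tau}$,
\[
\big|\PP(\epsilon_{j+1}=+\mid\epsilon_0,\dots,\epsilon_j)-q_+\big|=|\langle\tilde g_j,P_h\chi_+-q_+\rangle|
\le\frac{c(h)}{q_*}+Ce^{-2\tau}\le Ch^{-3/2}e^{-\tau}.
\]
The relative entropy of a Bernoulli law of parameter $q'$ with respect to one of parameter $q_+$ is at most $(q'-q_+)^2/(q_+q_-)$. By the chain rule, the relative entropy of the signs with respect to independent signs is at most $CNh^{-3}e^{-2\tau}$. Pinsker's inequality completes the proof.
\end{proof}

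\begin{proof}[Proof of Theorem~\ref{th:general}]
Let $\varepsilon=e^{-2\gamma h}$. By Jensen's inequality and Lemma~\ref{lem:gap},
\[
\int k_h(x,y)\log k_h(x,y)\,\mu(\mathrm dy)\le\log\big(1+\varepsilon/G(x)\big).
\]
Since $F(X_0)$ is uniformly distributed,
\begin{align*}
I(X_0;X_h)&\le\int_0^1\log\Big(1+\frac\varepsilon s+\frac\varepsilon{1-s}\Big)\vd s\le2\int_0^1\log\Big(1+\frac\varepsilon s\Big)\vd s\\
&=2\log(1+\varepsilon)+2\varepsilon\log(1+1/\varepsilon)\le4(1+\gamma h)\varepsilon.
\end{align*}
The relative entropy of the sample with respect to $\mu^{\otimes(N+1)}$ is $NI(X_0;X_h)$. Pinsker's inequality gives the first limit.

For the second, choose $\gamma'>\gamma$ with $Ne^{-2\gamma'h}\to\infty$. The point $\gamma$ belongs to the spectrum of $H$, and bounded functions are dense in $L^2(\mu)$. So there is a bounded centered $f$ whose spectral measure charges $[\gamma,\gamma']$. The statistic $N^{-1}\sum_jf(X_{jh})f(X_{(j+1)h})$ has mean at least a positive multiple of $e^{-\gamma'h}$ for the diffusion, and mean $0$ for an independent sample. Its variance is $O(1/N)$ in both cases, so it separates the two laws.
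\end{proof}

\end{document}
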